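\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pre}{\mathit{pre}}
\newcommand{\err}{\mathit{err}}
\newcommand{\Race}{\mathrm{Race}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\sq}{\sqsubseteq}

\title{The Strength of Contextual Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{contextual reduction} lets two program statements commute after some histories and not after others. We study what this freedom adds to safety proofs. First, contexts simulate every argument that discards a trace in favour of a lexicographically smaller one of the same length, when the argument is given by bounded rewriting or by a finite-state backward simulation. The program is instrumented with counters and helper threads, and the assertions gain only constraints on the new variables. Second, static commutativity cannot do the same. We work over linear arithmetic with one universal axiom about uninterpreted symbols, with verification conditions discharged by first-order reasoning. There we give a program that has a quantifier-free contextual proof, but no quantifier-free proof by any finite combination of static reductions, simulations, case splits, and polynomially many ghost steps. Third, consider bounded runs of Boolean programs whose verification conditions are proved in Extended Frege. Static reductions then have exactly the strength of Extended Frege, and contextual reductions have exactly the strength of the quantified calculus $G_1$. In that setting, contexts can be compiled away in polynomial time if and only if Extended Frege polynomially simulates $G_1$.
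\end{abstract}

\section{Introduction}

Commutativity lets a verifier ignore most traces of a concurrent program, and the traces that remain often have a simpler proof. In the usual application of Lipton's method \cite{lipton}, and in the sleep-set reductions of \cite{fv19}, commutativity is \emph{static}: two statements may be swapped only if the swap is sound in every state. Farzan and Vandikas \cite{fv20} introduced \emph{contextual} reductions, or C-reductions, in which a swap need only be sound after the history at which it is made. They showed that it is decidable whether a given set of assertions proves some C-reduction correct, together with the contexts on which that reduction relies.

Their experiments show that contexts are useful, but not how strong they are. There are two reasons for doubt. The first is that contexts may be a mere convenience. In QED \cite{qed} and CIVL \cite{civl}, statements that fail to commute are abstracted and given ghost state until they commute statically, and this is repeated over several layers. Can every use of context be removed in this way? The second is that contexts may be too narrow. A C-reduction only swaps adjacent statements on the evidence of the past, whereas other reductions permute symmetric threads, reorder whole blocks, or exploit what happens later in the trace. Does each of these need a verification algorithm of its own?

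We answer both questions, starting from a difference in the number of swaps. With static commutativity, any permitted reordering of a trace of length $N$ can be carried out with at most $N^2$ swaps. With contexts, moving one statement changes what may be done to the statements after it, so the same pair may have to be swapped back and forth many times. We show that this is enough to run a binary counter inside the trace. A contextual reduction can therefore perform an induction that is exponentially longer than the trace. The contributions of this paper are the following.

\begin{itemize}
\item We define two kinds of proof by lexicographic descent: \emph{rewriting proofs}, which replace a bounded window of the trace, and \emph{dominance proofs}, which replace an unbounded suffix by means of a finite-state simulation. Both translate into contextual proofs of an instrumented program (Theorems~\ref{thm:race} and~\ref{thm:sweep}). For rewriting proofs, the instrumentation depends only on the program and the window size.

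\item We separate contextual proofs from layered static proofs (Theorem~\ref{thm:sep}). The static side may use any number of layers, arbitrary static reductions, forward and backward simulations, and polynomially many ghost steps. The separation is unconditional. It concerns quantifier-free assertions over linear arithmetic with one background axiom, and validity means first-order consequence.

\item We determine the exact strength of both kinds of reduction as propositional proof systems, for bounded runs of Boolean programs with verification conditions proved in Extended Frege ($\EF$). Static reductions are equivalent to $\EF$ and contextual ones to $G_1$ (Theorem~\ref{thm:g1}). No background axiom is involved.

\item As a side result, we show that the theorem and the conjecture of \cite{fv20} on existentially bounded programs fail in the generality in which they are stated (Proposition~\ref{prop:eb}). The counterexample is a finite language of traces, not a parallel composition of threads.
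\end{itemize}

We do not obtain a separation in pure linear arithmetic, and we have not implemented the translations.

\section{Motivating Examples}\label{sec:examples}

Let $a$, $b$ and $c$ be the assignments $x:=1$, $x:=2$ and $x:=3$. The traces $bac$ and $abc$ have the same effect, so one of them is redundant. Yet $a$ and $b$ commute after no feasible history. The reason for the redundancy is the later statement $c$, which a context cannot see.

Suppose that we add a \emph{helper} thread for the block $bac$. When it is scheduled, it executes whatever part of the block is still outstanding, and it does nothing if the block is over. This helper commutes with $c$, then with $a$, then with $b$, so it can move from the end of the block to its front. There it commutes with a second helper, for $abc$: whichever runs first does all the work, and the two blocks have the same effect. The second helper then moves to the end of its block, leaving $abc$ in front of it. A rewriting step has become a sequence of contextual swaps.

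Our second example shows what a long chain of such steps can prove. Variables range over the natural numbers. The uninterpreted predicate $p$ and function $f$ satisfy the background axiom
\begin{equation}\label{eq:desc}
\forall y.\; p(y)\;\rightarrow\; f(y)<y \,\wedge\, p(f(y)). \tag{Desc}
\end{equation}
One may read $p$ as a set of counterexamples and $f$ as a way of shrinking any of them. Let $D$ be the program
\begin{center}
\texttt{x := 0;\quad while (*) \{ x := 2x \ or \ x := 2x+1 \}}
\end{center}
with error condition $\exists y<x.\,p(y)$. A trace of $D$ is a binary numeral, and every trace is safe, by induction on its value.

A solver that only instantiates \eqref{eq:desc} does not perform this induction. It can check a Floyd--Hoare proof with alternating quantifiers, obtained by Solovay's shortening of cuts \cite{hp}: if $I(x)$ says that there is no error at $x$, then $\forall z.\,I(z)\rightarrow I(z+x)$ is an invariant. There is also an argument that needs no quantified assertion. If the numeral for $x$ leads to an error, then so does the numeral for $x-1$, by one instance of the axiom. Hence only the numerals $0\cdots0$ need a proof, and for them $x=0$ is an invariant. We will see that contexts can carry out this argument and that static commutativity cannot.

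\section{Background}\label{sec:background}

\subsection{Programs and Proofs}

A \emph{statement} denotes a binary relation on states, and a word of statements denotes the composition of these relations. We write $u\sq v$ if the relation of $u$ is contained in that of $v$, and $[\varphi]$ for the statement that assumes $\varphi$. In the presence of background axioms, inclusions and Hoare triples are required to hold in every model of the axioms.

A \emph{program} is a language of traces over a finite alphabet of statements. It is \emph{safe} if every trace denotes the empty relation. A \emph{flat} program $P=(\pre,\Gamma,\err)$ is the language $[\pre]\,\Gamma^*\,[\err]$. An \emph{error run} of a word in $\Gamma^*$ is a run of that word from a state satisfying $\pre$ to a state satisfying $\err$. Every regular program can be made flat by storing its control locations in variables.

\subsection{Contextual Reductions}

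We use a finite presentation of a C-reduction together with its proof.

\begin{definition}[contextual proof]\label{def:ctx}
A \emph{contextual proof} of a flat program $(\pre,\Gamma,\err)$ is a finite rooted graph. Each node $\nu$ has an assertion $\varphi_\nu$, a linear order $<_\nu$ on $\Gamma$, a \emph{sleep set} $S_\nu\subseteq\Gamma$, and a successor $\nu\cdot a$ for every $a\notin S_\nu$. The following conditions must hold.
\begin{enumerate}
\item[(C1)] The sleep set of the root is empty, and $\pre$ implies the assertion of the root. No $\varphi_\nu$ is satisfiable together with $\err$.
\item[(C2)] The triple $\{\varphi_\nu\}\,a\,\{\varphi_{\nu\cdot a}\}$ is valid for every $a\notin S_\nu$.
\item[(C3)] If $b\in S_{\nu\cdot a}$, then $b\in S_\nu$ or $b<_\nu a$, and moreover $[\varphi_\nu]\,ab\sq ba$.
\end{enumerate}
The proof is \emph{static} if the last requirement holds in the stronger form $ab\sq ba$.
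\end{definition}

In \cite{fv20}, a C-reduction is given by an exploration order and an independence relation for each history. It removes a trace $\sigma a\rho b\tau$ when $b$ is explored before $a$ at $\sigma$ and each letter of $a\rho$ is independent of $b$ at the point where that letter occurs.

A contextual proof defines such a reduction. For a history that leads to $\nu$, take the order $<_\nu$ and the pairs $(a,b)$ with $b\in S_{\nu\cdot a}$. For other histories, take no pairs. By (C3), a word that cannot be followed in the graph is removed. By (C1) and (C2), the assertions refute all other words. By (C2) and (C3), they also establish the independence relation. So the proof check of \cite{fv20} succeeds on the assertions of any contextual proof.

We will need the soundness argument in the following explicit form.

\begin{lemma}\label{lem:sound}
A flat program with a contextual proof is safe.
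\end{lemma}
\begin{proof}
Fix a length $N$. Give each word of length $N$ a \emph{code} with $N$ digits in base $|\Gamma|$, as follows. Follow the word from the root. The digit of a letter is its position in the order of the node at which it is read. From the first sleeping letter onwards, all digits are $0$.

Suppose that some word of length $N$ has an error run, and take one with least code. The run satisfies the assertion of every node that it visits, so by (C1) the word cannot be followed to its end. Let $b$ be its first sleeping letter. Let $\nu$ be the last node before it with $b\notin S_\nu$, and let $a$ be the letter read at $\nu$. By (C3) we have $b<_\nu a$, and $b$ can be swapped leftwards, one letter at a time, until it is read at $\nu$. The result has an error run and a smaller code, a contradiction.
\end{proof}

\section{Contexts Simulate Lexicographic Descent}\label{sec:sim}

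An \emph{annotated automaton} for $P=(\pre,\Gamma,\err)$ is a complete deterministic finite automaton over $\Gamma$ whose nodes carry an assertion $\varphi_\nu$ and a linear order $<_\nu$ on $\Gamma$. We require that $\pre$ imply the assertion of the root and that (C2) hold for all letters. The automaton \emph{refutes} a word if the assertion of the node that the word reaches is inconsistent with $\err$.

\subsection{Rewriting Proofs}

\begin{definition}[rewriting proof]
A \emph{rewriting proof of width $\ell$} is an annotated automaton with a set $\mathcal R_\nu$ of \emph{rules} at each node. A rule $u\to v$ in $\mathcal R_\nu$ satisfies $1\le|u|=|v|\le\ell$ and $[\varphi_\nu]\,u\sq v$, and the first letter of $v$ precedes that of $u$ in $<_\nu$. A word $\sigma u\tau$ is \emph{reducible} if $u$ is the left side of a rule at the node reached by $\sigma$. The automaton must refute every word that is not reducible.
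\end{definition}

The two sides of a rule need not be permutations of each other. To simulate rules by swaps, we let threads race to choose the next statements of $P$, with losers helping or doing nothing, as in Herlihy's universal construction \cite{herlihy}.

\begin{definition}[racing program]
The flat program $\Race_\ell(P)$ has the variables of $P$ and a shared counter $n$, initially $\ell$. It has a thread $t=(u,j)$ for every word $u\in\Gamma^*$ with $1\le|u|\le\ell$ and every $0\le j<|u|$. Thread $t$ has a counter $k_t$, initially $\ell-j$, and repeats the following atomic statement, also written $t$:
\begin{quote}
\textbf{assume} $k_t\le n$;\\
\textbf{if} $n<k_t+|u|$ \textbf{then} \{ run $u$ without its first $n-k_t$ letters;\ \ $n:=k_t+|u|$ \};\\
$k_t:=k_t+|u|$.
\end{quote}
The \emph{lag} of $t$ is $d_t=n-k_t$. The thread is \emph{idle} if $d_t\ge|u|$. If $0\le d_t<|u|$, it \emph{proposes} $u$ without its first $d_t$ letters. The precondition is $\pre$ together with the initial counter values. The error condition is that $\err$ holds and no thread is idle.
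\end{definition}

There are $\sum_{i\le\ell}i\,|\Gamma|^i$ threads. A thread is \emph{single} if $|u|=1$. The counters depend only on the schedule, and lags never become negative. Since $d_{(u,j)}\equiv n-\ell+j \pmod{|u|}$, whenever no thread is idle there is exactly one thread for each $u$ with lag $0$. We call it $t_u$.

The \emph{decoding} of a schedule is the word over $\Gamma$ that it executes. Every word has a \emph{plain schedule}, which executes each letter by its single thread and then runs idle threads until none is left. Hence $\Race_\ell(P)$ is safe if and only if $P$ is.

\begin{lemma}\label{lem:comm}
Let $s$ and $t$ be distinct threads.
\begin{enumerate}
\item[(F1)] If $s$ is idle, it is still idle after $t$, and $st$ and $ts$ have the same effect.
\item[(F2)] If the proposal of one is a prefix of the proposal of the other, then $st$ and $ts$ have the same effect.
\item[(F3)] If $t$ proposes $u$ and $s$ proposes $v$, where $|u|=|v|$ and $[\varphi]\,u\sq v$, then $ts\sq st$ from every state with these lags that satisfies $\varphi$.
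\end{enumerate}
\end{lemma}
\begin{proof}
An idle step of $s$ changes only $k_s$, which $t$ does not read, and $n$ never decreases. This gives (F1). In (F2), both orders execute the longer proposal exactly once, add its length to $n$, and advance $k_s$ and $k_t$. In (F3), the first thread executes its proposal and leaves the second idle. So $ts$ executes $u$, $st$ executes $v$, and the final counters agree.
\end{proof}

\begin{theorem}\label{thm:race}
If a flat program $P$ has a rewriting proof of width $\ell$, then $\Race_\ell(P)$ has a contextual proof. Each of its assertions either says that a thread is idle, or is the conjunction of an assertion of the rewriting proof with equations that fix the lags.
\end{theorem}
\begin{proof}
The graph has two kinds of node.

For each thread $s$ there is a \emph{trap}. Its assertion is that $s$ is idle, its sleep set is $\{s\}$, and every other thread loops on it. It satisfies (C1)--(C3) by (F1) and the definition of the error condition.

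A \emph{main node} is a triple $(\nu,d,S)$. Here $\nu$ is a node of the rewriting proof, $d$ is a vector of lags in $\{0,\dots,\ell\}$, and $S$ is a set of threads that are neither single nor idle under $d$. Its assertion is $\varphi_\nu$ together with the equations for $d$, and its sleep set is $S$. The root consists of the root of the rewriting proof, the initial lags, and $S=\emptyset$. We keep only reachable nodes.

We say that a step $t$ from a main node is \emph{trapped by $s$} if its edge goes to the trap of $s$. Such an edge satisfies (C2) and (C3) if three things hold: $s$ is in $S$ or precedes $t$; $ts\sq st$ under the assertion of the node; and $s$ is idle after $t$. We now define the order and the edges at $(\nu,d,S)$. Throughout, $d'$ denotes the lags after the step.

\emph{Case 1: some thread is idle.} Choose an idle thread $s$ and put it first in the order. The step $s$ leads to $(\nu,d',S)$. Every other step outside $S$ is trapped by $s$. All conditions follow from (F1).

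\emph{Case 2: no thread is idle.} Call $t_u$ \emph{urgent} if $|u|\ge2$ and $u$ is the left side of a rule in $\mathcal R_\nu$. Order the threads by the first letters of their proposals, according to $<_\nu$. Among those with the same first letter, put the urgent threads first, then the single thread, then the rest. For $t\notin S$, use the first clause that applies.
\begin{enumerate}
\item[(a)] $t=t_u$ for a rule $u\to v$ in $\mathcal R_\nu$. Then $t$ is trapped by $t_v$. This thread precedes $t$ because of its first letter, (F3) applies, and $t_v$ is idle after $t$.
\item[(b)] $t$ is not single. Then $t$ is trapped by the single thread for the first letter of its proposal. That thread precedes $t$ because $t$ is not urgent, (F2) applies, and it is idle after $t$.
\item[(c)] $t=t_\gamma$ for a letter $\gamma$. Let $S'$ consist of the threads that are urgent or in $S$, and whose proposals begin with $\gamma$. Each of them is in $S$ or precedes $t$, and each commutes with $t$ by (F2). If one of them proposes exactly $\gamma$, then $t$ is trapped by it. Otherwise $t$ leads to $(\nu\cdot\gamma,d',S')$. No member of $S'$ is idle there, and every lag is at most $\ell$.
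\end{enumerate}

It remains to check (C1) at main nodes. In Case 1, the lags contradict the error condition. In Case 2, take a path from the root to the node, with decoding $\sigma$. Then $\sigma$ leads to $\nu$ in the rewriting proof, so it suffices to show that $\sigma$ is not reducible.

Suppose that $\sigma=\sigma_0u\tau$, where $u$ is the left side of a rule at the node of $\sigma_0$. If $|u|=1$, the step that executes $u$ is trapped by (a). If $|u|\ge2$, then $t_u$ is urgent when the first letter of $u$ is executed, and it enters the sleep set by (c). It stays there through idle steps and through the following letters of $u$. When the last letter of $u$ is executed, this thread proposes exactly that letter, so the step is trapped. In both cases the path leaves the main nodes for good, a contradiction.
\end{proof}

\subsection{Dominance Proofs}

The argument for $D$ in Section~\ref{sec:examples} changes a suffix of unbounded length. Arguments of this kind relate the old run to the new one by a backward simulation \cite{lv}.

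\begin{definition}[dominance proof]
A \emph{dominance proof} of $P$ consists of an annotated automaton, a finite set $Q$ with a statement $r_q$ for each $q\in Q$, and sets of
\begin{itemize}
\item \emph{entries} $(\nu,\gamma,\gamma',q)$, where $\gamma'<_\nu\gamma$ and $[\varphi_\nu]\,\gamma\,r_q\sq\gamma'$;
\item \emph{moves} $(q,\gamma,\gamma',q')$, where $\gamma\,r_{q'}\sq r_q\,\gamma'$;
\item \emph{exits} $q$, where every error state has an $r_q$-successor that is an error state.
\end{itemize}
Entries and moves \emph{read} $\gamma$, and their \emph{target} is their last component. Let $A(\epsilon)=\emptyset$. Let $A(\sigma\gamma)$ contain the targets of the entries that read $\gamma$ at the node of $\sigma$, and the targets of the moves that read $\gamma$ from a member of $A(\sigma)$. A word $\sigma$ is \emph{dominated} if $A(\sigma)$ contains an exit. The automaton must refute every word that is not dominated.
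\end{definition}

Given an error run of a dominated word, one appends $r_q$ for an exit $q$ and pushes it leftwards by moves until an entry absorbs it. The result is an error run of a lexicographically smaller word.

\begin{theorem}\label{thm:sweep}
Suppose that a flat program $P$ has a dominance proof. Then there is a flat program $P^+$, with one more variable of finite range, such that every error run of $P$ extends to an error run of $P^+$, and $P^+$ has a rewriting proof of width $2$. Hence $\Race_2(P^+)$ has a contextual proof. Its assertions are those of the dominance proof, or $\mathit{true}$ or $\mathit{false}$, conjoined with constraints on the new variables.
\end{theorem}
\begin{proof}
The new variable $c$ holds $\off$, $\done$, or a pair $(\nu,A)$ consisting of the node and the set $A(\sigma)$ of some word $\sigma$. Initially it holds the pair of the empty word. The error condition of $P^+$ is $c=\done$, and its statements are the following.
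\begin{itemize}
\item Each $\gamma\in\Gamma$ requires $c\neq\done$ and acts as before. If $c$ is a pair, it is updated by $\gamma$.
\item $g$ requires that $c$ be a pair, and sets $c:=\off$.
\item $h_q$ requires $c=(\nu,A)$ with $q\in A$, runs $r_q$, and sets $c:=\off$.
\item $e$ requires $c=\off$ and $\err$, sets $c:=\done$, and gives the variables of $P$ arbitrary values.
\end{itemize}
An error run of $\sigma$ in $P$ extends to an error run of $\sigma ge$.

The automaton of the rewriting proof has a node for each pair $(\nu,A)$, with assertion $\varphi_\nu\wedge c=(\nu,A)$. It has a copy $(\nu,A)^g$ of each, with assertion $\varphi_\nu\wedge c=\off$. It also has two sinks, with assertions $\mathit{true}$ and $\mathit{false}$. The transitions are these.
\begin{itemize}
\item From $(\nu,A)$, a letter of $\Gamma$ leads to the updated pair, $g$ leads to $(\nu,A)^g$, and $h_q$ with $q\in A$ leads to $\mathit{true}$.
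\item From $(\nu,A)^g$, a letter of $\Gamma$ leads to $\mathit{true}$, and so does $e$ if $A$ contains an exit.
\item All other transitions from these nodes lead to $\mathit{false}$.
\end{itemize}
Condition (C2) holds. Each transition to $\mathit{false}$ is blocked by the value of $c$, except for $e$ from $(\nu,A)^g$. In that case $A$ contains no exit, so a word that is not dominated reaches $\nu$, and $\varphi_\nu$ excludes $\err$.

At $(\nu,A)$, order the letters with all $h_q$ first, then $\Gamma$ according to $<_\nu$, then $g$ and $e$. The rules at this node are
\[
\begin{array}{ll}
g\,\gamma\to\gamma\,g & \text{for every }\gamma\in\Gamma,\\
g\,e\to h_q\,e & \text{for every exit }q\in A,\\
\gamma\,h_{q'}\to h_q\,\gamma' & \text{for every move }(q,\gamma,\gamma',q')\text{ with }q\in A,\\
\gamma\,h_q\to\gamma'\,g & \text{for every entry }(\nu,\gamma,\gamma',q).
\end{array}
\]
Other nodes have no rules. In each rule the first letter decreases, the right side is not blocked by $c$, and both sides end with the same value of $c$. On the variables of $P$, the two sides of the first rule agree. For the other three rules, the required inclusions are the conditions on exits, moves and entries.

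Only the sink $\mathit{true}$ is consistent with $c=\done$. A word that reaches it has a prefix of one of three forms, with $\sigma\in\Gamma^*$: $\sigma g\gamma$; $\sigma ge$ with an exit in $A(\sigma)$; or $\sigma\gamma h_q$ with $q\in A(\sigma\gamma)$. The first two are reducible by the first two rules. In the third, $q$ is the target of a move or an entry that reads $\gamma$ after $\sigma$, so one of the last two rules applies. Finally, apply Theorem~\ref{thm:race}.
\end{proof}

\section{Contexts Cannot Be Replaced by Static Layers}\label{sec:sep}

In this section the signature has a symbol for every Presburger-definable function and relation on $\mathbb N$, together with $p$ and $f$. The background theory $T$ consists of the true Presburger sentences and \eqref{eq:desc}. Because of the extra symbols, $T$ has a universal axiomatization. Assertions are quantifier-free. A statement is given by a quantifier-free formula over the old state, the new state, and finitely many existentially quantified local variables. Valid means provable from $T$.

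\subsection{Layered Static Proofs}

We give the static side generous rules. All programs in one proof share one tuple of variables, which may contain any number of ghost variables. The statement $\top$ assigns arbitrary values to all of them.

\begin{definition}[layered static proof]\label{def:layers}
A \emph{layered static proof} of a program is a finite tree of programs with the given one at the root. Each node $Q$ is justified in one of four ways.
\begin{description}
\item[Floyd--Hoare.] $Q$ is a leaf, and there is a finite set of assertions in which every trace of $Q$ has a chain of valid triples from $\mathit{true}$ to $\mathit{false}$.
\item[Split.] $Q$ is contained in the union of its children.
\item[Reduction.] There is a set $I$ of pairs $(a,b)$ of distinct statements with $ab\sq ba$. Every trace of $Q$ can be turned into a trace of the child by swaps $ab\to ba$ with $(a,b)\in I$.
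\item[Abstraction.] There is a finite transducer with a statement $r_q$ for each state $q$. Its transitions $(q,u,v,q')$ read a word $u$ and write a word $v$, either of which may be empty. One of the following holds:
\begin{itemize}
\item (forward) $r_q\,u\sq v\,r_{q'}$ for all transitions, and $\top\sq\top r_q$ for initial $q$;
\item (backward) $u\,r_{q'}\sq r_q\,v$ for all transitions, and $\top\sq r_q\top$ for final $q$.
\end{itemize}
Every trace $w$ of $Q$ is read by an accepting path that writes a trace of the child and whose length is bounded by a fixed polynomial in $|w|$.
\end{description}
\end{definition}

Abstraction covers history and prophecy variables, weakening and splitting of statements, assuming proved invariants, fusing bounded blocks, and ghost loops of polynomial length. Reduction covers every static semi-commutative reduction in the sense of \cite{fv20}. The programs need not be regular, and the coverage conditions need not be decidable.

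\subsection{The Separating Program}

Write $\mathtt0$ and $\mathtt1$ for the two statements of the program $D$ of Section~\ref{sec:examples}, with $\mathtt0<\mathtt1$. Then $D$ has the following dominance proof. The automaton has the assertion $x=0$ for the words in $\mathtt0^*$ and $\mathit{true}$ for all other words. There is one statement $r$, which assumes $x>0$ and decrements $x$.
\begin{itemize}
\item Since $\mathtt1\,r\sq\mathtt0$, there is an entry that reads $\mathtt1$ at each node.
\item Since $\mathtt0\,r\sq r\,\mathtt1$, there is a move that reads $\mathtt0$.
\item If $y<x$ and $p(y)$, then $f(y)<x-1$ and $p(f(y))$, so the only state is an exit.
\end{itemize}
Every word that contains a $\mathtt1$ is dominated, and $x=0$ refutes the others. Let
\[E=\Race_2(D^+).\]

\begin{theorem}\label{thm:sep}
Over the theory $T$, the program $E$ has a contextual proof with quantifier-free assertions, but it has no layered static proof.
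\end{theorem}

The contextual proof comes from Theorem~\ref{thm:sweep}. For the lower bound, fix $m\ge2$ and let $w_m$ be the trace of $E$ given by a plain schedule of $\mathtt1^m ge$. It has length $O(m)$. It has a run over $\mathbb N$ under any interpretation in which $p(2^m-2)$ holds, although no such interpretation satisfies \eqref{eq:desc}.

Given a set $\mathcal V$ of valid inclusions $u\sq v$, a \emph{derivation} is a sequence of steps, each of which replaces a factor $u$ by the corresponding $v$. The next lemma uses the standard adversary for local search.

\begin{lemma}\label{lem:long}
For every finite set $\mathcal V$ of valid inclusions there is a constant $C\ge1$ with the following property. For all $m\ge2$, every derivation from $\top w_m\top$ to a word containing $[\mathit{false}]$ has more than $(2^m-2)/C$ steps.
\end{lemma}
\begin{proof}
Let a run include the values of all intermediate states and local variables. An inclusion $u\sq v$ then says that for every run of $u$ there is a run of $v$ with the same end states. This is a $\forall\exists$ sentence provable from the universal theory $T$.

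Herbrand's theorem gives finitely many instances of \eqref{eq:desc} and finitely many candidate runs of $v$, all written as terms in the run of $u$, with the following property. Under \emph{every} interpretation of $p$ and $f$ over $\mathbb N$, and for every run of $u$, if these instances are true then one of the candidates is a run of $v$ with the right end states. A \emph{query} at $z$ asks for $p(z)$ and $f(z)$. Evaluating the instances and testing the candidates takes at most $C$ queries, where $C$ depends only on $\mathcal V$.

We answer queries as follows. Keep a number called the \emph{front}, initially $2^m-2$, at which $p$ is promised to hold. Repeated queries get their earlier answers. A new query at $z$ other than the front gets $p(z)=\mathit{false}$ and $f(z)=0$. A query at the front $z$ gets $p(z)=\mathit{true}$, and $f(z)$ is the largest number below $z$ that has not been queried. That number becomes the front.

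Every number above the front and at most $2^m-2$ has been queried. So a new front always exists during the first $2^m-2$ queries. During this time, every instance of \eqref{eq:desc} that is evaluated comes out true.

Suppose that the derivation has at most $(2^m-2)/C$ steps. Start with the run of $\top w_m\top$, which depends only on the promise for $2^m-2$. At each step, evaluate the instances and the candidates, and replace the run of $u$ by a successful candidate. Inductively, the current word has a run under every interpretation consistent with the answers and the promise so far. This is impossible for a word containing $[\mathit{false}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Suppose that $E$ has a layered static proof. Let $\mathcal V$ contain the inclusions named in its Reduction and Abstraction steps. Add $r_q\top\sq\top$ and $\top r_q\sq\top$ for their statements $r_q$. Add $\top\sq\top[\mathit{true}]$, and $[\varphi]\,a\sq a\,[\psi]$ for each valid triple over the assertions and statements at a leaf. This is a finite set of valid inclusions.

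We follow a trace $w$ down the tree, rewriting $\top w\top$ as we go.
\begin{itemize}
\item A Split takes no steps.
\item An Abstraction introduces $r_q$ at one end, moves it across the word along the accepting path, and removes it at the other end. This takes polynomially many steps and gives a trace of polynomial length.
\item A Reduction from $w$ to $w'$ takes at most $|w|^2$ steps. Equal letters are never swapped, so the occurrences in $w$ and $w'$ correspond in a fixed way. If an occurrence of $a$ precedes one of $b$ in $w$ and follows it in $w'$, then $(a,b)\in I$. Bubble sort swaps only such pairs, each of them once.
\item At a leaf, $[\mathit{true}]$ is introduced on the left and moved to the right along the chain of triples, where it arrives as $[\mathit{false}]$.
\end{itemize}
The tree is fixed, so the total number of steps for $w_m$ is polynomial in $m$. This contradicts Lemma~\ref{lem:long} for large $m$.
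\end{proof}

The proof also shows what happens if the polynomial bound on Abstraction is dropped. Any static proof of $E$ must then spend $\Omega(2^m)$ transducer transitions, swaps and Hoare triples on a trace of length $O(m)$.

\section{The Exact Strength for Boolean Programs}\label{sec:g1}

We now remove the background axiom and measure strength by the size of proofs. In a \emph{Boolean program}, states are bit vectors. Assertions are circuits, and so are statements, which may have local input bits. In a contextual proof of such a program, we require each instance of (C3) to come with a circuit that computes a run of $ba$ from a run of $ab$. All semantic conditions of Definition~\ref{def:ctx} then become propositional tautologies.

\begin{definition}[refutation]
A \emph{contextual refutation} of a CNF formula $F$ consists of:
\begin{enumerate}
\item a flat Boolean program and a contextual proof of it, with $\EF$ proofs of all these tautologies;
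\item a length $N$, written in unary, and a circuit that maps an assignment to a word of length $N$ and a run of that word;
\item an $\EF$ proof that this circuit maps every assignment satisfying $F$ to an error run.
\end{enumerate}
The refutation is \emph{static} if the tautologies for (C3) omit the hypothesis $\varphi_\nu$.
\end{definition}

Refutations can be checked in polynomial time, and they are sound by Lemma~\ref{lem:sound}. Two refutation systems are \emph{p-equivalent} if refutations can be translated between them in polynomial time. The system $G_1$ is the dag-like sequent calculus for quantified propositional formulas with one block of quantifiers \cite{kp}. It polynomially simulates $\EF$, and the converse is not known \cite{kt}.

We use two standard facts about Buss's theories $S^1_2\subseteq T^1_2$, with symbols for polynomial-time functions. Recall that $T^1_2$ proves the least number principle for NP predicates \cite{buss}.

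\begin{enumerate}
\item[(B1)] (\cite{cook,buss,kp}; see \cite[Chapter~9]{krajicek}.) $S^1_2$ proves the soundness of $\EF$, and $\EF$ polynomially simulates every system whose soundness $S^1_2$ proves. The same holds for $T^1_2$ and $G_1$. If $S^1_2$ proves $\forall z\,\psi(z)$ for a polynomial-time predicate $\psi$, then $\EF$ proofs of its restrictions to $m$-bit inputs can be constructed in time polynomial in $m$.
\item[(B2)] (\cite{bk}, in the formalized version of \cite{bb}.) Suppose that $T^1_2$ proves $\forall z\,\psi(z)$ for a polynomial-time predicate $\psi$. Then there are a polynomial-time notion of \emph{solution} for $z$, and polynomial-time functions $\mathit{init}$, $\mathit{next}$ and $\mathit{cost}$, for which $S^1_2$ proves the following. Solutions have length polynomial in $|z|$; $\mathit{init}(z)$ is a solution; $\mathit{next}$ maps solutions to solutions; and if $\psi(z)$ fails, then $\mathit{next}$ strictly lowers the cost of every solution.
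\end{enumerate}

\begin{theorem}\label{thm:g1}
Static refutations are p-equivalent to $\EF$. Contextual refutations are p-equivalent to $G_1$.
\end{theorem}
\begin{proof}
\emph{From $\EF$ to static refutations.} Take a program with precondition $\mathit{false}$, a one-node proof with assertion $\mathit{false}$, and $N=0$. An $\EF$ refutation of $F$ supplies the third component.

\emph{From static refutations to $\EF$.} By (B1), it suffices to prove soundness in $S^1_2$. That theory knows that all the attached tautologies are true, so a satisfying assignment gives an error run. Let $I$ be the set of pairs $(a,b)$ certified for (C3). Call $b$ \emph{available} in a word if it occurs there and every letter $a$ before its first occurrence has $(a,b)\in I$. The first letter is always available.

Start at the root. At node $\nu$, move the $<_\nu$-least available letter $a$ to the front of the remaining word, updating the run with the given circuits. Then continue at $\nu\cdot a$ with the rest of the word.

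No member of the current sleep set is ever available. This holds at the root. If $b\in S_{\nu\cdot a}$ were available after the step, it would have been available before it, since $(a,b)\in I$. By (C3), this contradicts either the invariant or the choice of $a$. So the procedure follows the graph for $N$ steps and ends in an error state that satisfies some $\varphi_\nu$, contrary to (C1). The procedure and its invariant are polynomial-time, so the argument can be carried out in $S^1_2$.

\emph{From contextual refutations to $G_1$.} The proof of Lemma~\ref{lem:sound} minimizes over the codes of words of length $N$ that have an error run. This is an NP predicate. The rest of that proof is a polynomial-time manipulation of one run. Hence $T^1_2$ proves soundness, and (B1) applies.

\emph{From $G_1$ to contextual refutations.} For $z=(\pi,F,\alpha)$, let $H(z)$ say that $\pi$ is a $G_1$ refutation of $F$ and that $\alpha$ satisfies $F$. By (B1), $T^1_2$ proves $\forall z\,\neg H(z)$, so (B2) applies. Let $L$ bound the length of solutions, and represent a solution $s$ by the number $\mathit{cost}(s)\cdot2^L+s$. Define $p_z(y)$ to mean that $H(z)$ holds and $y$ represents a solution. Define $f_z(y)$ to represent the next solution if $y$ represents a solution, and to be $0$ otherwise.

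Then $S^1_2$ proves \eqref{eq:desc} for $p_z$ and $f_z$. Let $y_0$ represent $\mathit{init}(z)$. For a suitable $m$ polynomial in $|z|$, the theory also proves that $y_0<2^m-1$ and that $H(z)$ implies $p_z(y_0)$.

Now read the program $E$ of Section~\ref{sec:sep} with $p_z$ and $f_z$ in place of $p$ and $f$, treating $z$ as a read-only parameter. Its contextual proof is one fixed finite graph. The conditions on that graph follow from \eqref{eq:desc} and finitely many elementary facts of linear arithmetic, so $S^1_2$ proves them.

The swapped runs in (C3) are given explicitly by (F1)--(F3) and the four kinds of rule in Theorem~\ref{thm:sweep}. Apart from the finite-range variable $c$, they introduce only counter values bounded by the final ones, values $x-1$, and values $f_z(y)<y$. So they are computable in polynomial time, and they contain no number larger than those in the given run. The conditions therefore remain provable when all numeric variables are restricted to a fixed number of bits.

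Finally, $S^1_2$ proves that if $H(z)$ holds, then $w_m$ has the run in which $x$ reaches $2^m-1$ and $e$ chooses $y_0$. Choose a bit width, linear in $m$, that accommodates this run.

Given a $G_1$ refutation $\pi$ of $F$, fix $\pi$ and $F$ in the circuits and keep $\alpha$ as read-only state bits. By (B1), we can construct $\EF$ proofs of all the statements above in polynomial time. $\EF$ verifies by evaluation that $\pi$ refutes $F$. Together these form a contextual refutation of $F$.
\end{proof}

\begin{corollary}
Contextual refutations can be translated into static refutations in polynomial time if and only if $\EF$ polynomially simulates $G_1$ on CNF refutations.
\end{corollary}

\section{Relationship to Known Reduction Techniques}\label{sec:known}

\subsection{Block Commutativity and Symmetry}

If two bounded blocks $u$ and $v$ with different first letters commute as wholes, then $uv\to vu$ is a rule for a suitable order, even if their individual statements do not commute. The reordering of overwritten assignments in Section~\ref{sec:examples} is a rule too. By Theorem~\ref{thm:race}, one program $\Race_\ell(P)$ serves for all rule sets of width $\ell$ and all orders. The procedure of \cite{fv20}, given the assertions of that theorem, finds a reduction without being told the rules.

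Symmetry between two identical threads gives the components of a dominance proof. Let $r$ exchange the local states of the two threads. The moves rename each statement to its counterpart. A symmetric error condition gives an exit. There is an entry, from a step of the second thread to the same step of the first, wherever the assertion says that the two local states are equal and the order prefers the first thread. So Theorem~\ref{thm:sweep} turns this form of symmetry reduction into commutativity.

\subsection{Existential Boundedness}

Our simulations change the program, and some change is unavoidable: the two statements of $D$ commute in no state. In \cite[Section~6.2]{fv20}, a subsumption is claimed that needs no change. It says that every existentially $k$-bounded program has a universally $k$-bounded C-reduction. The accompanying conjecture adds that the contexts can be proved in linear arithmetic.

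There, a program $P$ is a language over sends and receives on counting channels. A swap $ab\to ba$ is permitted after $\sigma$ if it is sound there and $(\sigma ab)^{-1}P\subseteq(\sigma ba)^{-1}P$. A trace is \emph{$k$-bounded} if, starting from empty channels, no channel ever holds more than $k$ messages. A program is \emph{universally} $k$-bounded if all its traces are $k$-bounded. It is \emph{existentially} $k$-bounded if every trace can be turned into a $k$-bounded trace, and back, by permitted swaps.

\begin{proposition}\label{prop:eb}
There is an existentially $1$-bounded program with ten traces that has no universally $1$-bounded C-reduction.
\end{proposition}
\begin{proof}
Let $s,r$ send and receive on one channel, and let $s',r'$ do so on a second. Let $a$ and $b$ send on two further channels. The program consists of $ss'$ followed by one of these words:
\[
\begin{array}{lllll}
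absr, & basr, & bsar, & bsra, & brsa,\\
bas'r', & abs'r', & as'br', & as'r'b, & ar's'b.
\end{array}
\]
Neighbours in a row differ by one swap, and the two derivatives for that swap are equal. Each swap involves either different channels, or a send and a receive on a non-empty channel. So each is permitted in both directions. The last trace of each row is $1$-bounded, and hence the program is existentially $1$-bounded.

In $ss'absr$ and in $ss'bas'r'$, the only permitted swap exchanges $a$ and $b$, and no letter can move into the prefix $ss'$. So the first trace is removed only if $b$ is explored before $a$ after $ss'$, and the second only if $a$ is explored before $b$. One of them survives, and neither is $1$-bounded.
\end{proof}

This refutes both statements as written. It does not address their restriction to parallel compositions of threads with point-to-point channels.

\section{Related Work}

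\subsection*{Reductions for Concurrent Program Verification}
The starting point of this paper is \cite{fv20}, from which we take C-reductions and the idea of proving contexts with the same assertions as the program. Its examples show that contexts help when the statements are left unchanged. Theorem~\ref{thm:sep} allows the static side to change them. The rules of Definition~\ref{def:layers} are modelled on the alternation of abstraction and reduction in QED and CIVL \cite{qed,civl} and in later work \cite{stratified,structured}. We do not claim that they cover every feature of those systems. In particular, they exclude ghost code of exponential length. Contextual movers also appear in recent work on concurrent objects \cite{nek}. Frenkel et al.\ \cite{frenkel} study how prophecy and forward--backward reasoning simplify invariants, and Enea et al.\ \cite{efk} study the complexity of checking that a given reduction is sound.

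\subsection*{Partial Order Reduction}
Sleep sets are due to Godefroid \cite{godefroid}, and state-dependent independence to Katz and Peled \cite{katzpeled}. Context-sensitive dynamic partial order reduction \cite{albert} puts whole sequences to sleep. Our sleeping helper threads play a similar role with single letters. Observers \cite{observers} and grains \cite{grains} motivate the rules of Section~\ref{sec:known}.

Under coherence and stability axioms, finite automata with state-dependent concurrency describe the same event structures as a class of automata with static independence \cite{morin}. The relations of \cite{fv20} are not subject to such axioms, and our construction makes free use of this.

\subsection*{Dominance and Proof Complexity}
Keeping only a lexicographically least solution is the usual way to break symmetries in search \cite{crawford}, and it underlies the dominance rule of \cite{bogaerts}. Ko{\l}odziejczyk and Thapen \cite{kt} showed that a proof system with that rule simulates $G_1$. Theirs is the closest result to Theorem~\ref{thm:g1}, and we follow their route through $T^1_2$ and local search. The gap in Theorem~\ref{thm:sep} is likewise a form of the known relativized gap between $S^1_2$ and $T^1_2$ \cite{krajicek}. What is new here is that swaps of adjacent statements, governed by sleep sets, already have the greater strength. Proving safety by mapping a counterexample to a smaller one is also the idea behind squeezers \cite{squeeze}.

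\section{Conclusion and Future Work}

Context changes the kind of induction that a reduction can perform. Static commutativity reorders a trace in quadratically many steps. Contextual commutativity, on a suitably instrumented program, descends through all the traces of a given length. This lets it express rewriting and symmetry arguments, and it accounts for both the separation and the equivalence with $G_1$.

Three questions remain. First, is there a separation in pure linear arithmetic? Theorem~\ref{thm:g1} suggests that this may be hard. Second, the racing program has many threads, and a direct implementation of rewriting rules would probably be more efficient. Third, which natural conditions on contexts guarantee that they \emph{can} be replaced by abstraction and static commutativity?

\begin{thebibliography}{99}\small
\bibitem{albert} E.~Albert, P.~Arenas, M.~Garc\'ia de la Banda, M.~G\'omez-Zamalloa, and P.~J.~Stuckey. Context-sensitive dynamic partial order reduction. CAV 2017.
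\bibitem{observers} S.~Aronis, B.~Jonsson, M.~L{\aa}ng, and K.~Sagonas. Optimal dynamic partial order reduction with observers. TACAS 2018.
\bibitem{bb} A.~Beckmann and S.~R.~Buss. Polynomial local search in the polynomial hierarchy and witnessing in fragments of bounded arithmetic. \emph{J. Math. Logic} 9, 2009.
\bibitem{bogaerts} B.~Bogaerts, S.~Gocht, C.~McCreesh, and J.~Nordstr\"om. Certified dominance and symmetry breaking for combinatorial optimisation. \emph{JAIR} 77, 2023.
\bibitem{buss} S.~R.~Buss. \emph{Bounded Arithmetic}. Bibliopolis, 1986.
\bibitem{bk} S.~R.~Buss and J.~Kraj\'i\v{c}ek. An application of Boolean complexity to separation problems in bounded arithmetic. \emph{Proc. London Math. Soc.} 69, 1994.
\bibitem{cook} S.~A.~Cook. Feasibly constructive proofs and the propositional calculus. STOC 1975.
\bibitem{crawford} J.~Crawford, M.~Ginsberg, E.~Luks, and A.~Roy. Symmetry-breaking predicates for search problems. KR 1996.
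\bibitem{qed} T.~Elmas, S.~Qadeer, and S.~Tasiran. A calculus of atomic actions. POPL 2009.
\bibitem{efk} C.~Enea, A.~Farzan, and D.~Klumpp. On the complexity of checking soundness of natural reductions. arXiv:2605.13780, 2026.
\bibitem{stratified} A.~Farzan, D.~Klumpp, and A.~Podelski. Stratified commutativity in verification algorithms for concurrent programs. POPL 2023.
\bibitem{grains} A.~Farzan and U.~Mathur. Coarser equivalences for causal concurrency. POPL 2024.
\bibitem{fv19} A.~Farzan and A.~Vandikas. Automated hypersafety verification. CAV 2019.
\bibitem{fv20} A.~Farzan and A.~Vandikas. Reductions for safety proofs. POPL 2020. Extended version, arXiv:1910.14619.
\bibitem{frenkel} E.~Frenkel, K.~L.~McMillan, O.~Padon, and S.~Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266, 2026.
\bibitem{structured} N.~Gangamreddypalli, C.~Enea, and S.~Qadeer. Reduction for structured concurrent programs. arXiv:2601.13341, 2026.
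\bibitem{godefroid} P.~Godefroid. \emph{Partial-Order Methods for the Verification of Concurrent Systems}. LNCS 1032, 1996.
\bibitem{hp} P.~H\'ajek and P.~Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem{civl} C.~Hawblitzel, E.~Petrank, S.~Qadeer, and S.~Tasiran. Automated and modular refinement reasoning for concurrent programs. CAV 2015.
\bibitem{herlihy} M.~Herlihy. Wait-free synchronization. \emph{TOPLAS} 13, 1991.
\bibitem{squeeze} O.~Ish-Shalom, S.~Itzhaky, N.~Rinetzky, and S.~Shoham. Putting the squeeze on array programs: loop verification via inductive rank reduction. VMCAI 2020.
\bibitem{katzpeled} S.~Katz and D.~Peled. Defining conditional independence using collapses. \emph{Theor. Comput. Sci.} 101, 1992.
\bibitem{kt} L.~A.~Ko{\l}odziejczyk and N.~Thapen. The strength of the dominance rule. SAT 2024.
\bibitem{krajicek} J.~Kraj\'i\v{c}ek. \emph{Bounded Arithmetic, Propositional Logic, and Complexity Theory}. Cambridge University Press, 1995.
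\bibitem{kp} J.~Kraj\'i\v{c}ek and P.~Pudl\'ak. Quantified propositional calculi and fragments of bounded arithmetic. \emph{Z. Math. Logik Grundlag. Math.} 36, 1990.
\bibitem{lipton} R.~J.~Lipton. Reduction: a method of proving properties of parallel programs. \emph{CACM} 18, 1975.
\bibitem{lv} N.~Lynch and F.~Vaandrager. Forward and backward simulations I: untimed systems. \emph{Inf. Comput.} 121, 1995.
\bibitem{morin} R.~Morin. Concurrent automata vs.\ asynchronous systems. MFCS 2005.
\bibitem{nek} M.~Nicola, C.~Enea, and E.~Koskinen. Automating induction-reduction for concurrent object proofs. arXiv:2612.00280, 2026.
\end{thebibliography}

\end{document}
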